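# THE NUMBER OF OUTER ITERATIONS NEEDED FOR P-MATRIX COMPLEMENTARITY PROBLEMS WITH A MONOTONE DIAGONAL NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far inner iterations can reduce the number of outer iterations for the complementarity problem with $F(u)=Au+\Phi(u)+q$. Here $A$ is a known P-matrix of order $n$, and $\Phi$ is a normalized nondecreasing Lipschitz diagonal mapping that is available only through evaluations. We give a method that reaches residual $\varepsilon$ with at most $n\lceil\log_2(1/\varepsilon)\rceil+2$ evaluations for every P-matrix. Each outer iteration solves one P-matrix linear complementarity problem of polynomial order exactly. As $\varepsilon\to0$, this count is optimal up to an absolute constant factor among deterministic methods. Given a bound $\kappa$ on the handicap of $A$, a variant needs $O((1+\kappa)^{1/3}\log 2n)$ evaluations per additional digit. Polynomial dependence on the dimension or on the handicap cannot be avoided. For every $\eta>0$ and all large $n$, we construct a fixed, polynomially conditioned P-matrix that requires $n^{1-\eta}\log_2(1/\varepsilon)$ outer iterations for all small $\varepsilon$, even for randomized methods that use derivatives. We do not bound the inner work by a polynomial.

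**Keywords** Nonlinear complementarity problem, inner iteration, modulus equation, P-matrix, handicap, lower bound.

**MSC(2010)** 90C33, 90C60, 65K15.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, and let $\Phi$ be a diagonal mapping, $\Phi(u)=(\Phi_1(u_1),\dots,\Phi_n(u_n))^T$. Our subject is the nonlinear complementarity problem (NCP)

$$u\ge0,\qquad F(u):=Au+\Phi(u)+q\ge0,\qquad u^TF(u)=0. \tag{1.1}$$

Such problems arise from discretized free boundary problems with nonlinear source terms. For $\Phi=0$, (1.1) is the linear complementarity problem (LCP). The LCP has exactly one solution for every $q$ if and only if $A$ is a P-matrix, that is, all its principal minors are positive [6]. For a P-matrix, existence and uniqueness persist whenever the $\Phi_i$ are continuous and nondecreasing, because $F$ is then a uniform P-function [10, Section 3.5]. The P-matrices are therefore the largest class for which (1.1) is always uniquely solvable.

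Bai [1] introduced the modulus-based matrix splitting methods for the LCP. Xia and Li [20] and Huang and Ma [14] carried them over to (1.1). Ma and Wang [17] then added an inner iteration: they freeze $\Phi$ at the current point and take several modulus steps before evaluating it again. Their aim, explained in [17, Remark 2.1], is to obtain fewer outer iterations at the price of more inner ones. Their convergence conditions concern positive definite matrices and $H_+$-matrices, and require $\Phi$ to vary slowly relative to $A$. Freezing does need some such restriction. For $n=1$, $A=\frac12$, $q=-\frac12$ and $\Phi(u)=\min(u,1)$, exact inner solves produce the cycle $0,1,0,1,\dots$.

We determine how much this exchange can achieve. An *evaluation* returns $\Phi(u)$ at one vector $u$, and all computation with $A$, $q$ and earlier evaluations is regarded as inner work. We call $\Phi$ *admissible* if every $\Phi_i:[0,\infty)\to\mathbb R$ is nondecreasing, 1-Lipschitz and constant on $[1,\infty)$. For nondecreasing Lipschitz mappings this is only a normalization; see Remark 2.1. Accuracy is measured by

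$$\operatorname{Res}(u)=\|\min(u,F(u))\|_\infty,\qquad u\ge 0 .$$

For admissible $\Phi$ we prove the following results.

(a) For every P-matrix, $n\lceil\log_2(1/\varepsilon)\rceil+2$ evaluations give $\operatorname{Res}(u)\le\varepsilon$. The inner problems are P-matrix LCPs of polynomial order (Theorem 3.1).

(b) If a bound $\kappa$ on the handicap of $A$ is known, each additional digit costs $O((1+\kappa)^{1/3}\log2n)$ evaluations. For positive definite matrices and $H_+$-matrices the cost is $O(\log 2n)$ (Theorem 3.2 and Corollary 3.2).

(c) For fixed $n\ge2$ and $\varepsilon\to0$, deterministic methods need $(1-o(1))\lfloor n/2\rfloor\log_2(1/\varepsilon)$ evaluations for some P-matrix depending on $\varepsilon$ (Theorem 4.1).

(d) For every $\eta>0$ and all large $n$, one polynomially conditioned P-matrix forces $n^{1-\eta}\log_2(1/\varepsilon)$ outer iterations for all small $\varepsilon$. The method may be randomized, use derivatives, and make a prescribed polynomial number of evaluations in each outer iteration (Theorem 4.2).

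Thus the largest asymptotic cost per digit of a fixed P-matrix of order $n$ is $n^{1-o(1)}$. This is exponentially larger than the cost for the two matrix classes treated in [17].

The closest earlier bounds known to us rely on convexity or contraction. Gradient sliding [16] saves evaluations of one term of a convex objective, with a count that depends polynomially on a condition number. Hochbaum and Shanthikumar [13] reduce separable convex programs to linear programs whose size depends on subdeterminants. Dong et al. [7] minimize decomposable convex functions with a nearly linear number of subgradient queries. Chen, Li and Yannakakis [4] find fixed points of maximum-norm contractions with polynomially many queries. The switching game ARRIVAL is a special system with monotone univariate nonlinearities having exponentially many pieces; recent preprints solve it in polynomial time [11] and encode it as a P-matrix LCP [21]. Standard interior-point bounds for the LCP are polynomial in the handicap [15], which can be exponentially large; see [9]. To our knowledge, no bound of type (a) or (d) was available for general P-matrices.

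Three ideas from elsewhere enter the proofs. The count in (a), where every iteration uncovers part of the data defining the solution, is in the spirit of Clarkson's algorithm [5], which was applied to generalized P-matrix LCPs in [12]. The recursion in (d) is Bennett's scheme of computing and uncomputing [2], realized here by increasing maps of the real line. Its probabilistic analysis is related to the graph labelling arguments of [8].

We use the following notation. The symbol $\|\cdot\|$ denotes the maximum norm and the induced matrix norm, $\mathbf 1=(1,\dots,1)^T$, and $t^\pm=\max(\pm t,0)$. The solution of (1.1) is $u^*$, and $0<\varepsilon\le\frac12$. Following Mathias and Pang [18], put

$$c(A)=\min_{\|x\|=1}\max_i x_i(Ax)_i .$$

Then $A$ is a P-matrix if and only if $c(A)>0$ [6], and $\|A\|/c(A)$ serves as its condition number. The *handicap* $\kappa(A)$ is the least $\kappa\ge0$ such that

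$$\sum_i\big(x_i(Ax)_i\big)^-\le(1+4\kappa)\sum_i\big(x_i(Ax)_i\big)^+\qquad\text{for all }x .$$

For a P-matrix the definitions give

$$1+4\kappa(A)\le n\|A\|/c(A). \tag{1.2}$$

An $H_+$-matrix has a positive diagonal, and its comparison matrix $\langle A\rangle$ is a nonsingular M-matrix.

Section 2 presents the methods and Section 3 analyzes them. Section 4 contains the two examples that give the lower bounds. Section 5 concludes.

## 2. Modulus-based iteration methods with adaptive interpolation

Instead of freezing $\Phi$, we interpolate all the values seen so far. We first compare the solutions that belong to two different nonlinearities.

**Lemma 2.1.** *Let $A$ be a P-matrix, and let $u$ and $\tilde u$ solve (1.1) with the diagonal mappings $\Phi$ and $\tilde\Phi$, respectively. Put*

$$d_i=(u_i-\tilde u_i)\big(\Phi_i(u_i)-\tilde\Phi_i(\tilde u_i)\big).$$

*Then*

$$c(A)\|u-\tilde u\|^2\le\max_i(-d_i),\qquad \sum_i d_i^+\le(1+4\kappa(A))\sum_i d_i^- . \tag{2.1}$$

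*In particular, if $\Phi$ is admissible and $u$ solves (1.1) with $q+p$ in place of $q$, then*

$$\operatorname{Res}(u)\le\|p\|,\qquad \|u-u^*\|\le\|p\|/c(A). \tag{2.2}$$

**Proof.** Let $e=u-\tilde u$. Complementarity gives $e_i(F_i(u)-\tilde F_i(\tilde u))\le0$, that is, $e_i(Ae)_i\le-d_i$. This proves the first inequality of (2.1). It also gives $d_i^+\le(e_i(Ae)_i)^-$ and $(e_i(Ae)_i)^+\le d_i^-$, which prove the second.

The first bound of (2.2) follows from $\min(u,F(u)+p)=0$. For the second, apply (2.1) to $\Phi+p$ and $\Phi$. Monotonicity gives $-d_i\le\|e\|\,\|p\|$. □

A *mesh* $T=(T_1,\dots,T_n)$ consists of finite sets of *nodes* with $\{0,1\}\subseteq T_i\subset[0,1]$. The open intervals between consecutive nodes are its *cells*. Let $\Phi_i^T$ be the piecewise linear interpolant of $\Phi_i$ on $T_i$, continued as a constant on $[1,\infty)$. The *model problem* is (1.1) with $\Phi^T$ in place of $\Phi$.

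**Lemma 2.2.** *If $A$ is a P-matrix and $\Phi$ is admissible, then the model problem is equivalent to an LCP*

$$z\ge0,\qquad w=Gz+p\ge0,\qquad z^Tw=0, \tag{2.3}$$

*where $G$ is a P-matrix of order $\sum_i|T_i|$.*

**Proof.** Let $0=t_{i0}<t_{i1}<\cdots$ be the nodes of $T_i$. Let $s_{ij}\ge0$ be the slope of $\Phi_i^T$ to the right of $t_{ij}$, and put $s_{i,-1}=0$. With one variable $z_{ij}$ for each node, define

$$\begin{aligned}
w_{i0}&=\sum_k a_{ik}z_{k0}+\sum_{j\ge0}(s_{ij}-s_{i,j-1})z_{ij}+\Phi_i(0)+q_i,\\
w_{ij}&=z_{ij}-z_{i,j-1}+t_{ij}-t_{i,j-1},\qquad j\ge1 .
\end{aligned}$$

Put $u_i=z_{i0}$. The complementarity conditions with $j\ge1$ say exactly that $z_{ij}=(u_i-t_{ij})^+$. Then $w_{i0}=(Au+\Phi^T(u)+q)_i$, which proves the equivalence.

Consider the principal submatrix of $G$ on an index set $\alpha$. Let $J=\{i:(i,0)\in\alpha\}$. For $i\in J$, let $j(i)$ be the largest $j$ such that $(i,0),\dots,(i,j)$ all belong to $\alpha$. The block formed by the indices with $j\ge1$ is unit lower triangular. Its elimination sets $z_{ij}=z_{i0}$ for $i\in J$, $j\le j(i)$, and sets the remaining variables to zero. The Schur complement is therefore $A_{JJ}+\operatorname{diag}(s_{i,j(i)})$, which has a positive determinant. □

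As in [1], the substitution $z=|x|+x$, $w=|x|-x$ turns (2.3) into the modulus equation $(I+G)x=(I-G)|x|-p$. We solve it by the following *inner iteration*. Starting from $\Sigma_0=-I$, compute $x^{(l)}$ from

$$\big(I+G-(I-G)\Sigma_l\big)x^{(l)}=-p,\qquad l=0,1,\dots. \tag{2.4}$$

Stop if $\Sigma_lx^{(l)}\ge0$. Otherwise, obtain $\Sigma_{l+1}$ by reversing the sign of the diagonal entry that belongs to the first negative component of $\Sigma_lx^{(l)}$. This is Murty's least-index method in modulus variables, and it reaches the solution in finitely many steps for every P-matrix [19].

**Method 2.1** (Modulus-based method with adaptive interpolation).

Step 1: Put $m=\lceil\log_2(1/\varepsilon)\rceil$ and $T_i=\{0,1\}$ for all $i$. Evaluate $\Phi(0)$ and $\Phi(\mathbf 1)$.

Step 2: Compute the solution $u$ of the model problem by (2.4).

Step 3: Call $i$ *active* if $u_i$ lies in a cell of $T_i$ longer than $2^{-m}$. If no index is active, return $u$.

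Step 4: For every active $i$, add the midpoint of that cell to $T_i$. Obtain the new values by one evaluation of $\Phi$, and go to Step 2.

The second method also refines cells near the iterates. For nodes $s\le t$ of $T_i$, define the *area* of the interval $I$ with these endpoints by

$$a_i(I)=(t-s)\big(\Phi_i(t)-\Phi_i(s)\big).$$

For a point $y\ge0$ and a cell $I$ of $T_i$, let $D_i(y,I)$ be the area of the largest interval that has endpoints in $T_i$ and lies between $y$ and $I$. Put $D_i(y,I)=0$ if $y\in I$.

**Method 2.2** (Method for a matrix with a known handicap bound).

Step 1: Given $K\ge1+4\kappa(A)$, put $r=\lceil K^{1/3}\rceil$, $\bar E=n$ and $T_i=\{0,1\}$. Evaluate $\Phi(0)$ and $\Phi(\mathbf 1)$.

Step 2: Call the present cells *old*. In Step 3, $D_i$ refers to the present mesh. For $k=1,\dots,r$, compute the solution $u^{(k)}$ of the current model problem, and for every $i$ bisect the current cell containing $u_i^{(k)}$, if there is one.

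Step 3: *Mark* an old cell $I$ of coordinate $i$ if

$$a_i(I)\ge\frac{\bar E}{4n},\qquad \frac1r\sum_{k=1}^rD_i(u_i^{(k)},I)\le8r^2\min\{a_i(I),\bar E\}. \tag{2.5}$$

Bisect every marked cell that has not yet been bisected.

Step 4: Replace $\bar E$ by $\frac34\bar E$. If $K\bar E\le\varepsilon^3$, return the solution of the current model problem. Otherwise go to Step 2.

**Remark 2.1.** For nondecreasing $\Phi$, complementarity gives $u_i^*(Au^*)_i\le-u_i^*(q_i+\Phi_i(0))$. Hence $\|u^*\|\le\|q+\Phi(0)\|/c(A)$. Let $U>0$ be any bound for $\|u^*\|$, and let $\Lambda>0$ be a Lipschitz constant of the $\Phi_i$ on $[0,U]$. Replacing $\Phi_i(t)$ by $\Phi_i(\min(t,U))$ does not change the solution. Dividing $u$ by $U$ and $F$ by $\Lambda U$ then makes $\Phi$ admissible. Residuals below refer to this normalized problem.

**Remark 2.2.** Any exact LCP solver may replace (2.4). The analysis uses only the solutions of the model problems.

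## 3. Convergence analysis

Both proofs rest on the following observation. Suppose that the two mappings in Lemma 2.1 are admissible and agree at the nodes of $T$. Then

$$d_i<0\quad\Longrightarrow\quad u_i\text{ and }\tilde u_i\text{ lie in the same cell of }T_i. \tag{3.1}$$

Indeed, if a node lies in the closed interval between $u_i$ and $\tilde u_i$, monotonicity gives $d_i\ge0$. If both points are at least 1, then $d_i=0$.

**Theorem 3.1.** *Let $A$ be a P-matrix and let $\Phi$ be admissible. Method 2.1 stops after at most $nm+2$ evaluations, where $m=\lceil\log_2(1/\varepsilon)\rceil$. Its output $u$ is the exact solution of the model problem on the uniform mesh of width $2^{-m}$, and*

$$\operatorname{Res}(u)\le\varepsilon,\qquad\|u-u^*\|\le\varepsilon/c(A).$$

**Proof.** Let $\bar\Phi$ be the interpolant on the uniform mesh, and let $\bar u$ be the corresponding solution. All nodes of the method are multiples of $2^{-m}$, so $\Phi^T$ and $\bar\Phi$ agree on them. We claim that every execution of Step 4 bisects, for some $i$, the cell of $T_i$ that contains $\bar u_i$.

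Let $u$ be the current model solution. If $u=\bar u$, any active index proves the claim. Otherwise, apply Lemma 2.1 to $\Phi^T$ and $\bar\Phi$. Some $d_i$ is negative, so by (3.1) the points $u_i$ and $\bar u_i$ lie in the same cell. If this cell had length $2^{-m}$, the two nondecreasing functions would coincide on it, and we would have $d_i\ge0$. Thus $i$ is active, and the claim follows.

For each $i$, the cell containing $\bar u_i$ can be bisected at most $m$ times. Hence Step 4 is executed at most $nm$ times.

On termination, each $u_i$ is a node, exceeds 1, or lies in a cell of length $2^{-m}$. Therefore $\Phi^T(u)=\bar\Phi(u)$ and $u=\bar u$. Since $\|\bar\Phi(u)-\Phi(u)\|\le2^{-m}\le\varepsilon$, the estimates follow from (2.2). □

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, residual $\varepsilon$ is reached by solving at most $nm+1$ P-matrix LCPs of order at most $n(nm+2)$. Suppose in addition that $A$ and $q$ are rational, and that the values of the $\Phi_i$ at dyadic points are rational and computable in polynomial time. Then this reduction takes time polynomial in the input length and $\log(1/\varepsilon)$.*

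**Proof.** Each execution of Step 4 adds at most one node to each $T_i$. Now use Theorem 3.1 and the explicit formulas of Lemma 2.2. □

We next show that a small handicap almost removes the dependence on the dimension.

**Theorem 3.2.** *Let $A$ be a P-matrix with $1+4\kappa(A)\le K$, and let $\Phi$ be admissible. Method 2.2 returns a vector $u$ with $\operatorname{Res}(u)\le\varepsilon$ and $\|u-u^*\|\le\varepsilon/c(A)$ after*

$$O\big(K^{1/3}\log(2n)\,\log(nK/\varepsilon)\big)$$

*evaluations. The implied constant is absolute.*

**Proof.** Let $I_i^*$ be the cell containing $u_i^*$, and put $\alpha_i=a_i(I_i^*)$. If there is no such cell, put $\alpha_i=0$. Let $E=\sum_i\alpha_i$, so that initially $E\le n$. Each half of a cell has at most half of its area.

For a model solution $u$, let $d_i$ be the quantities of Lemma 2.1 that compare $u$ with $u^*$. By (3.1), $d_i<0$ is possible only if $u_i\in I_i^*$, and then

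$$d_i^-\le\alpha_i . \tag{3.2}$$

*The inequality $E\le\bar E$ is preserved.* Assume that it holds at the start of Step 2, and let $I_i^*$, $\alpha_i$ and $E$ refer to that moment. Write $d_i^{(k)}$ for the quantities belonging to $u^{(k)}$. Whenever $d_i^{(k)}<0$, the current cell containing $u_i^*$ is bisected. Hence (3.2) gives

$$\sum_k(d_i^{(k)})^-\le\alpha_i\big(1+\tfrac12+\tfrac14+\cdots\big)=2\alpha_i .$$

All the models agree with $\Phi$ at the old nodes, so monotonicity gives $D_i(u_i^{(k)},I_i^*)\le(d_i^{(k)})^+$. Summing over the indices for which $I_i^*$ exists and using (2.1), we obtain

$$\sum_i\frac1r\sum_kD_i(u_i^{(k)},I_i^*)\le\frac{2KE}{r}\le2r^2\bar E. \tag{3.3}$$

The cells $I_i^*$ that violate the first condition of (2.5) have total area at most $\bar E/4$. Since $\alpha_i\le\bar E$, (3.3) shows that those violating the second condition also have total area at most $\bar E/4$. All other cells $I_i^*$ have been bisected by the end of Step 3. The new value of $E$ is therefore at most $\frac12(E+\frac12\bar E)\le\frac34\bar E$.

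*Few cells are marked.* Fix $i$. For at least half of the indices $k$, a marked cell satisfies

$$a_i(I)\ge\frac{\bar E}{4n},\qquad D_i(u_i^{(k)},I)\le16r^2\min\{a_i(I),\bar E\}. \tag{3.4}$$

Fix $k$, and let $I_1,\dots,I_N$ be the old cells that satisfy (3.4) and lie on one side of $u_i^{(k)}$, in order of increasing distance. Put $\theta_l=D_i(u_i^{(k)},I_l)^{1/2}$. By the Cauchy–Schwarz inequality, the square root of the area is superadditive over adjacent intervals. Consequently

$$\theta_{l+1}\ge\theta_l+a_i(I_l)^{1/2}\ge\theta_l+\max\Big\{\frac{\theta_l}{4r},\Big(\frac{\bar E}{4n}\Big)^{1/2}\Big\}.$$

If $N>r$, then $\theta_{r+1}\ge r(\bar E/4n)^{1/2}$, while $\theta_N\le4r\bar E^{1/2}$. Thus

$$\Big(1+\frac1{4r}\Big)^{N-r-1}\le8\sqrt n ,$$

and $N=O(r\log2n)$. At most one further cell contains $u_i^{(k)}$. Averaging over $k$ shows that each coordinate has $O(r\log2n)$ marked cells. One evaluation serves one cell in every coordinate, so Steps 2 and 3 together cost $O(r\log2n)$ evaluations. They are repeated $O(\log(nK/\varepsilon))$ times.

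*The output is accurate.* Let $u$ be the output, and put $\beta_i=|\Phi_i^T(u_i)-\Phi_i(u_i)|$. If $\beta_i>0$, then $u_i$ lies in a cell $I$. Let $W$ be its length and $H$ the increment of $\Phi_i$ over it, so that $\beta_i\le H\le W\le1$.

If $u_i^*\in I$, then $\beta_i^3\le WH\le E$. Otherwise, let $\Delta$ be the distance from $u_i$ to the endpoint of $I$ on the side of $u_i^*$. The difference of two nondecreasing 1-Lipschitz functions is 1-Lipschitz, so $\beta_i\le\Delta$. By monotonicity, (2.1) and (3.2),

$$\beta_i^3\le\Delta^2H/W\le d_i\le KE .$$

In both cases $\beta_i^3\le K\bar E\le\varepsilon^3$, and (2.2) finishes the proof. □

**Corollary 3.2.** *Let $A$ be positive definite, not necessarily symmetric, or an $H_+$-matrix. For admissible $\Phi$, residual $\varepsilon$ can be reached with $O(\log(2n)\log(C_A/\varepsilon))$ evaluations. Here $C_A$ depends only on $A$, and the implied constant is absolute.*

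**Proof.** There is a positive diagonal matrix $\Omega\le I$ such that $\Omega A$ is positive definite. In the first case take $\Omega=I$. In the second, choose $\Omega$ so that $\Omega\langle A\rangle$ is positive definite, which is possible for every nonsingular M-matrix [3, Chapter 6], and use $x^T\Omega Ax\ge|x|^T\Omega\langle A\rangle|x|$. Apply Theorem 3.2 to $\Omega F$ with $K=1$ and tolerance $\varepsilon\min_i\Omega_{ii}$. □

## 4. Worst-case examples

In this section a method knows $A$ and $q$, may evaluate $\Phi$ anywhere in $\mathbb R^n_+$, and may do unlimited work between evaluations. The first example shows that the order of the bound in Theorem 3.1 is correct.

**Example 4.1.** Let $n\ge2$, and put

$$s=\lfloor n/2\rfloor,\quad h=12n\varepsilon,\quad J=\lceil n\log_2(1/\varepsilon)\rceil,\quad g=\Big\lfloor\log_2\frac1{2J^2h}\Big\rfloor .$$

Assume that $g\ge1$. Starting at 0, lay out $J$ consecutive *blocks*, numbered $0,\dots,J-1$. Each consists of $2J\cdot2^g$ half-open *slots* of length $h$. The blocks fit into $[0,1]$. For $k=1,\dots,s$, let $\phi_k$ be a continuous function with $\phi_k(0)=0$ that has slope 1 on exactly one slot of every block and slope 0 elsewhere.

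Put $\chi(t)=\operatorname{dist}(t,2Jh\mathbb Z)$ and $\omega(t)=(3t-\chi(t))/4$. The slopes of $\omega$ are $\frac12$ and 1. Hence $\gamma(y)=\omega^{-1}(y)-y$ has slopes 0 and 1 on $[0,1]$, and we continue it as a constant on $[1,\infty)$.

The unknowns are $x_1,y_1,\dots,x_s,y_s$, and the corresponding components of $F$ are

$$\varepsilon x_k+\phi_k(x_k)-\lambda_k,\qquad y_k+\gamma(y_k)-x_k,$$

where $\lambda_1=h/2$ and $\lambda_{k+1}=3x_k-4y_k$. For odd $n$, add $F_n(u)=u_n$. The matrix $A$ is triangular with a positive diagonal, so it is a P-matrix. The mapping $\Phi$ is admissible.

**Theorem 4.1.** *For every $n\ge2$ and $0<\varepsilon\le\frac12$ there are a P-matrix $A$ and a vector $q$ with the following property. Every deterministic method that finds $u\ge0$ with $\operatorname{Res}(u)\le\varepsilon$ for all admissible $\Phi$ needs, in the worst case, at least*

$$\Big\lfloor\frac n2\Big\rfloor\Big(\log_2\frac1\varepsilon-3\log_2n-2\log_2\log_2\frac1\varepsilon-8\Big)$$

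*evaluations.*

**Proof.** The expression in parentheses is at most $g$. We may therefore assume $g\ge1$ and use Example 4.1. Starting from $j_1=0$, let $\xi_k$ be the midpoint of the sloping slot of $\phi_k$ in block $j_k$. Define $j_{k+1}\in\{0,\dots,J-1\}$ by $\chi(\xi_k)=(j_{k+1}+\frac12)h$. Note that $\phi_k(\xi_k)=(j_k+\frac12)h$.

Suppose that $\operatorname{Res}(u)\le\varepsilon$. Then each $F_i\ge-\varepsilon$, and either $u_i\le\varepsilon$ or $F_i\le\varepsilon$. We show by induction that

$$|\lambda_k-\phi_k(\xi_k)|\le6(k-1)\varepsilon,\qquad |x_k-\xi_k|\le(6k-4)\varepsilon . \tag{4.1}$$

Both right-hand sides are less than $h/4$, and the first inequality holds for $k=1$.

Assume the first inequality for $k$. The component of $F$ belonging to $x_k$ is less than $-\varepsilon$ if $x_k\le\varepsilon$, and greater than $\varepsilon$ if $x_k>1$. Hence $\varepsilon<x_k\le1$, and this component has absolute value at most $\varepsilon$. It follows that $|\phi_k(x_k)-\phi_k(\xi_k)|\le(6k-4)\varepsilon$, which gives the second inequality. The function $y+\gamma(y)$ has slopes at least 1 and equals $x_k$ at $\omega(x_k)\in[0,1]$. Thus $|y_k-\omega(x_k)|\le\varepsilon$, and so $|\lambda_{k+1}-\chi(x_k)|\le4\varepsilon$. This gives the first inequality for $k+1$.

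By (4.1), the output identifies the slot of $\xi_s$. An adversary prevents this for $s$ phases of $g$ evaluations each. At the start of phase $k$, block $j_k$ of $\phi_k$ has never been queried. The adversary maintains a run of consecutive candidates for its sloping slot, initially the whole block. When a candidate slot is queried, it discards that slot and keeps the longer of the two remaining runs. In any other block that is queried, it fixes the sloping slot arbitrarily, unless this has already been done. These choices determine all answers.

A run of length $N$ keeps length at least $\lfloor N/2\rfloor$ after one evaluation. So at least $2J$ consecutive candidates survive the phase, and their midpoints produce all values of $j_{k+1}$. Since $sg<J$, for $k<s$ some block of $\phi_{k+1}$ has not been queried. The adversary selects a candidate that points to this block and starts the next phase. After $sg$ evaluations the slot of $\xi_s$ is still undetermined. □

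The matrix of Example 4.1 changes with $\varepsilon$ and becomes singular as $\varepsilon\to0$. Theorem 4.1 thus leaves open whether every fixed P-matrix eventually behaves like the matrices in Corollary 3.2. The second example shows that this is not the case.

**Example 4.2.** For $n\ge2$ and $0<\delta\le n^{-2}$, define $A_\delta\in\mathbb R^{n\times n}$ by

$$(A_\delta x)_i=\delta(x_1+\dots+x_i)-x_{i+1},\qquad i=1,\dots,n,\qquad x_{n+1}:=-x_1 .$$

**Theorem 4.2.** *Let $0<\eta<1$, and let $\nu\ge0$ be an integer. There are constants $C$ and $n_0$ such that, for every $n\ge n_0$, there exist a vector $q$ and a P-matrix $A$ of order $n$ with*

$$\|A\|\le1,\qquad c(A)\ge n^{-C},$$

*for which the following holds for every $\varepsilon\le n^{-C}$.*

*Consider a randomized method that obtains, in each outer iteration, the values and one-sided derivatives of $\Phi$ at up to $n^\nu$ simultaneously chosen vectors. Suppose that for every admissible $\Phi$ it returns, with probability at least $\frac12$, a vector $u\ge0$ with $\operatorname{Res}(u)\le\varepsilon$ or $\|u-u^*\|\le\varepsilon$. Then its worst-case number of outer iterations is at least $n^{1-\eta}\log_2(1/\varepsilon)$.*

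The matrix will be a multiple of $A_\delta$. Without the terms containing $\delta$, the equation $A_\delta x+f(x)=0$ reads $x_{i+1}=f_i(x_i)$. We encode a long sequential computation in such a composition of increasing maps. The terms containing $\delta$ will be too small to disturb this computation, but large enough to bound the condition number by a polynomial. The proof uses four lemmas.

**Lemma 4.1.** *We have $\|A_\delta\|\le2$, $c(A_\delta)\ge\delta^4/1024$ and $\|(I+A_\delta)^{-1}\|\le n$.*

**Proof.** The first bound is clear. Put $s_i=x_1+\dots+x_i$ and $s_0=0$, and suppose that $\max_is_i\ge\mu>0$. Let $\theta=\delta\mu/4$, and choose $i\in\{0,\dots,n\}$ maximizing $s_i-i\theta$. The maximum is at least $\mu/2$. Hence $i\ge1$, $s_i\ge\mu/2$ and $x_i\ge\theta$. Moreover, $x_{i+1}\le\theta$ if $i<n$. Whenever $x_{i+1}\le\theta$, we have $(A_\delta x)_i\ge\theta$. Therefore

$$x_i(A_\delta x)_i\ge\theta^2,\qquad\text{or else}\qquad s_n>0\ \text{ and }\ x_1<-\theta. \tag{4.2}$$

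Let $\|x\|=1$. After replacing $x$ by $-x$ if necessary, we can apply (4.2) with $\mu=\frac12$. If the second alternative occurs, apply (4.2) to $-x$ with $\mu=\delta/8$. This time the second alternative is excluded by the sign of $s_n$. Thus $c(A_\delta)\ge(\delta^2/32)^2$.

Finally, the system $x_i-x_{i+1}=y_i$ with $x_{n+1}=-x_1$ gives $2x_i=\sum_{k\ge i}y_k-\sum_{k<i}y_k$. Hence

$$\|x\|\le\tfrac n2\big(\|(I+A_\delta)x\|+\delta n\|x\|\big),$$

and the last bound follows from $\delta n^2\le1$. □

We now describe the computation to be encoded. Fix integers $b,B\ge2$, and let $\mathbb D=\{0,\dots,B-1\}$.

A *program of height* 0 is a *leaf* holding a number, which is its value. A *program $X$ of height $j\ge1$* is a family of programs $X_w$ of height $j-1$, its *children*, indexed by the words $w$ over $\mathbb D$ of length $0\le|w|\le b$. A leaf is *final* in itself. The final leaves of $X$ are the final leaves of the children with $|w|=b$. We require that final leaves hold numbers in $[0,1]$ and that all other leaves hold numbers in $\mathbb D/B$.

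The *used children* $X^0,\dots,X^b$ and the value of $X$ are defined by

$$X^0=X_\emptyset,\qquad c_k=B\operatorname{val}(X^{k-1}),\qquad X^k=X_{c_1\cdots c_k}\quad(1\le k\le b),\qquad \operatorname{val}(X)=\operatorname{val}(X^b). \tag{4.3}$$

Thus $\operatorname{val}(X)$ is the number held by one final leaf, which we denote by $\operatorname{out}(X)$. By induction, the position of this leaf depends only on the leaves of $X$ that are not final in $X$.

In a *random program*, all leaves are independent. The final leaves are uniform on $[0,1]$, and the others are uniform on $\mathbb D/B$.

**Lemma 4.2.** *Let $\mathcal X$ be a random program of height $j$. Let $g$ be an integer with $1\le g\le j/2$, and put $R=b^{j-2g}$. A deterministic procedure reads at most $Q$ leaves in each of $R$ rounds, choosing them on the basis of earlier rounds. Then it reads $\operatorname{out}(\mathcal X)$ with probability at most $QRB^{-g}$.*

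**Proof.** Consider the path from $\mathcal X$ to a subprogram $Y$. For every step $X\to X_w$ of this path and every proper prefix $w'$ of $w$, call $X_{w'}$ a *predecessor* of $Y$. Its *prescribed value* is $c/B$, where $c$ is the letter following $w'$ in $w$. The predecessors of $Y$ have pairwise disjoint sets of leaves, and none of these leaves is final in $\mathcal X$. Call $Y$ *used* if every step of the path goes to a used child. In that case all its predecessors have their prescribed values.

Let $\tau(X)\in\{1,\dots,R,\infty\}$ be the first round in which $\operatorname{out}(X)$ is read. We first prove a deterministic claim.

*If $\tau(\mathcal X)\le R$, then some used leaf $Y$ with $\tau(Y)\le R$ has at least $g$ predecessors $Z$ with $\tau(Z)\ge\tau(Y)$.*

We descend from $\mathcal X$ through used children without ever increasing $\tau$. At the current subprogram $X$ we keep a set of *late* predecessors, which satisfy $\tau(Z)\ge\tau(X)$. We also keep a stack $Z_1,\dots,Z_h$ of further predecessors with

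$$\tau(Z_k)\ge\tau(X)-Rb^{-k}.$$

Both collections start empty. Their defining inequalities persist when $\tau(X)$ decreases. There are two cases.

If $\tau(X^0)\le\tau(X)-Rb^{-h}$, then $h\ge1$, because $\tau(X^0)\ge1$ and $\tau(X)\le R$. Move to $X^0$, and transfer $Z_h$ from the stack to the late set.

Otherwise, since $\tau(X^b)=\tau(X)$, some $k\in\{1,\dots,b\}$ satisfies

$$\tau(X^{k-1})\ge\tau(X^k)-Rb^{-h-1}.$$

For the largest such $k$ we have $\tau(X^k)\le\tau(X)$. Move to $X^k$, and push its predecessor $X^{k-1}$ onto the stack.

After $j$ steps we reach a leaf $Y$. If the first case occurred $v$ times, there are $v$ late predecessors and the stack has height $j-2v$. A stack entry with index $k>j-2g$ has $Rb^{-k}<1$, so it also satisfies $\tau(Z_k)\ge\tau(Y)$. We have found at least $v+(2g-2v)^+\ge g$ predecessors as required. This proves the claim.

Now fix a round $t$ and one of its at most $Q$ requests. Condition on the results of the earlier rounds. This determines the requested leaf $Y$, and the unread leaves remain independent with their original distributions. Condition further on all leaves except those that are final in a predecessor of $Y$. This determines the position of $\operatorname{out}(Z)$ for every predecessor $Z$, and hence the set of predecessors with $\tau(Z)\ge t$. Their values are still independent and uniform on $\mathbb D/B$. So the probability that there are at least $g$ of them and that $Y$ is used is at most $B^{-g}$. Summing over the at most $QR$ requests completes the proof. □

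The next lemma realizes a program by increasing maps. Each digit $c_k$ is erased after use by running its computation backwards. For fixed $b$ and $B$, this keeps the range $M$ polynomial in the number of maps.

**Lemma 4.3.** *Put $\ell=2(2b+1)^j-1$ and $M=3(8B)^{bj}$. To every program of height $j$ one can assign increasing piecewise linear bijections $f_1,\dots,f_\ell$ of $\mathbb R$ with the following properties.*

(i) *Each $f_i$ has slopes in $[1/M,M]$ and is the identity outside $[-M,M]$.*

(ii) *Each $f_i$ acts as a translation on $f_{i-1}\circ\dots\circ f_1([-1,1])$. One of the shifts, at a position independent of the numbers in the leaves, equals the value of the program. The other shifts sum to zero and depend only on the nonfinal leaves.*

(iii) *The value and the one-sided derivatives of $f_i$ at $x$ are determined by the number in a single leaf, whose position depends only on $i$ and $x$. The same holds for $f_i^{-1}$.*

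**Proof.** Call such a sequence a *chain*. For a leaf holding $\sigma$, take the map that interpolates

$$(-3,-3),\quad(-1,-1+\sigma),\quad(1,1+\sigma),\quad(3,3)$$

and is the identity outside $[-3,3]$.

Let $X$ have positive height, and suppose that chains have been assigned to its children. Let $X_{[w]}$ be the family of the children whose index begins with $w$. Its value is obtained by continuing (4.3) from $w$, and its final leaves are the final leaves of $X$ that it contains. We construct chains for the $X_{[w]}$ by downward induction on $|w|$. For $|w|=b$ we use the chain of $X_w$.

Let $|w|<b$. Then $X_{[w]}$ consists of $H=X_w$ and the families $X_{[wc]}$, $c\in\mathbb D$. Its value $\sigma$ is that of $X_{[wc^*]}$, where $c^*=B\operatorname{val}(H)$. Let $(f_i^H)$ and $(f_i^c)$ be the chains of $H$ and $X_{[wc]}$, and suppose that they satisfy (i) with a common bound $M'\ge3$. Apply the following maps in order.

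(1) The maps $x\mapsto8B\,f_i^H(x/(8B))$. Together they translate $[-8B,8B]$ by $8c^*$.

(2) The fixed map $S$ with $S(8c+\xi)=8M'c+\xi$ for $c\in\mathbb D$ and $|\xi|\le2$. It is the identity outside $[-2,8BM']$ and affine on each remaining gap.

(3) For each $i$ in turn, the map that equals $8M'c+f_i^c(x-8M'c)$ when $|x-8M'c|\le M'$ for some $c\in\mathbb D$, and is the identity elsewhere.

(4) The map $S^{-1}$, followed by the inverses of the maps in (1) in reverse order.

On the gaps, $S$ has slope $2M'-1$ or $(8M'-2)/(8BM'-8B+6)$. Hence (i) holds with the bound $8BM'$. The intervals in (3) are separated and invariant, so (iii) is inherited.

A point $\xi\in[-1,1]$ moves as follows:

$$\xi\ \mapsto\ 8c^*+\xi\ \mapsto\ 8M'c^*+\xi\ \mapsto\ 8M'c^*+\xi+\sigma\ \mapsto\ 8c^*+\xi+\sigma\ \mapsto\ \xi+\sigma .$$

Since $|\xi+\sigma|\le2$, every individual map acts as a translation. The shifts in (4) cancel those in (1) and (2). These shifts depend only on the leaves of $H$, which are not final in $X$. The shifts in (3) are those of the chain of $X_{[wc^*]}$. This proves (ii).

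Passing from the children to $X=X_{[\emptyset]}$ takes $b$ such steps. Together they multiply the bound in (i) by $(8B)^b$ and change the length from $\ell'$ to $\ell'+2b(\ell'+1)$. The stated values of $M$ and $\ell$ follow. □

Let $n\ge\ell$, and extend the chain to length $n$ by identity maps. Fix $0<\zeta\le\frac18$ and put

$$\delta=\frac{\zeta}{n^2M},\qquad\psi_i(x)=f_i(x)-x .$$

**Lemma 4.4.** *To every program of height $j$ one can assign $z\in\mathbb R^n$ such that*

$$(I+A_\delta)z+\psi(z)=0$$

*and each $\psi_i$ is constant on $[z_i-\frac14,z_i+\frac14]\subseteq[-M,M]$.*

*Let the program be random, and let $g$ and $R$ be as in Lemma 4.2. Suppose that a deterministic procedure makes at most $Q$ queries $(i,x)$ in each of $R$ rounds, receiving the value and the one-sided derivatives of $\psi_i$ at $x$. Then the probability that some query satisfies $|x-z_i|\le\zeta$ is at most $QR(B^{-g}+8\zeta)$.*

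**Proof.** Let $\sigma$ be the value of the program. Put $y_1=-\sigma/2$ and $y_{i+1}=f_i(y_i)$. By (ii), $y_{n+1}=-y_1$. By (i) and (ii), $\psi_i$ is constant on $[y_i-\frac12,y_i+\frac12]\subseteq[-M,M]$.

The vector $p=(I+A_\delta)y+\psi(y)$ has components $\delta(y_1+\dots+y_i)$. Put $z=y-(I+A_\delta)^{-1}p$. Lemma 4.1 gives $\|z-y\|\le\delta n^2M=\zeta$. Hence $\psi(z)=\psi(y)$, and the first assertion follows.

By (iii), the procedure can be simulated by reading one leaf for each query. By Lemma 4.2, the leaf holding $\sigma$ is read with probability at most $QRB^{-g}$.

Consider a query $(i,x)$. Condition on the leaves read in earlier rounds and on all nonfinal leaves. By (ii), $y_i=\bar y_i\pm\sigma/2$, where $\bar y_i$ and the sign are now fixed. If the leaf holding $\sigma$ has not yet been read, then $\sigma$ is still uniform on $[0,1]$. The inequality $|x-z_i|\le\zeta$ implies $|x-y_i|\le2\zeta$, which confines $\sigma$ to an interval of length $8\zeta$. Summing over the queries gives the bound. □

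**Proof of Theorem 4.2.** *Parameters.* Choose $b$ and then $B$ such that

$$b\ge(2b+1)^{1-\eta/4},\qquad B^{\eta/8}\ge(2b+1)^{\nu+3}.$$

Let $j$ be the largest integer with $2(2b+1)^j\le n$, and put

$$g=\lceil\eta j/8\rceil,\qquad R=b^{j-2g},\qquad Q=n^{\nu+1},\qquad \zeta=\frac{n^{-\nu-2}}{128},\qquad\rho=\frac\zeta M .$$

We have $(2b+1)^j>n/(4b+2)$ and $(1-\eta/4)^2>1-\eta/2$. For large $n$ it follows that

$$n^{1-\eta/2}\le R\le n,\qquad B^g\ge16n^{\nu+2},\qquad QR(B^{-g}+8\zeta)\le\tfrac18 . \tag{4.4}$$

Take

$$A=A_\delta/M,\qquad q=-\tfrac12A\mathbf 1 .$$

Since $b$ and $B$ are constants, $M$ is bounded by a power of $n$. By Lemma 4.1, $\|A\|\le1$, and there is a constant $C_1\ge 1$ with $c(A)\ge n^{-C_1}$ and $\rho\ge n^{-C_1}$. Put $C=8C_1$, and let $\varepsilon\le n^{-C}$.

We note that every successful output satisfies

$$\|u-u^*\|\le\sqrt\varepsilon . \tag{4.5}$$

Indeed, suppose that $e=\min(u,F(u))$ has norm at most $\varepsilon$. The vectors $u-e$ and $F(u)-e$ are nonnegative and complementary, and $\|F(u)-e-F(u-e)\|\le3\varepsilon$. By (2.2), $\|u-u^*\|\le4\varepsilon/c(A)\le\sqrt\varepsilon$.

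Let $L$ be the largest integer with $\rho^L\ge2\sqrt\varepsilon$. Our choice of $C$ gives

$$L\ge\frac{\log(1/\varepsilon)}{8C_1\log n}. \tag{4.6}$$

*The random nonlinearity.* Take $L$ independent random programs of height $j$. Let $\psi^p$ and $z^p$, $p=1,\dots,L$, be given by Lemma 4.4. Put $w^0=0$ and

$$w^p=w^{p-1}+\rho^{p-1}z^p,\qquad V_i^p=w_i^{p-1}+\rho^{p-1}[-M,M],$$

where the intervals $V_i^p$ are defined for $p=1,\dots,L+1$. Define

$$\Psi_i(x)=x+\sum_{p=1}^L\rho^{p-1}\psi_i^p\Big(\frac{x-w_i^{p-1}}{\rho^{p-1}}\Big).$$

The change of variable in the $p$th term maps $V_i^p$ onto $[-M,M]$ and $V_i^{p+1}$ onto $[z_i^p-\zeta,z_i^p+\zeta]$. Thus the intervals are nested, and the $p$th term vanishes outside $V_i^p$ and is constant on $V_i^{p+1}$. Away from the breakpoints, at most one term of the sum has a nonzero derivative. So $\Psi_i$ has slopes in $[1/M,M]$. Since $w_i^L$ belongs to all the intervals $V_i^p$,

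$$A_\delta w^L+\Psi(w^L)=\sum_{p=1}^L\rho^{p-1}\big((I+A_\delta)z^p+\psi^p(z^p)\big)=0 .$$

Use the variable $x=M(2u-\mathbf 1)$, and put

$$\Phi_i(t)=\frac1{2M^2}\Psi_i\big(M(2\min(t,1)-1)\big).$$

This mapping is admissible, and $F(u)=(A_\delta x+\Psi(x))/(2M^2)$ on $[0,1]^n$. Hence $u^*$ corresponds to $x=w^L$. By (4.5), a successful output has $x_i\in V_i^{L+1}$ for every $i$.

*Counting the outer iterations.* Suppose that the method uses at most $N$ outer iterations, and regard its output as a query in iteration $N+1$. Let $t_p$ be the first iteration in which some queried vector has a component $x_i\in V_i^p$, with $t_p=\infty$ if there is none. Then $1\le t_1\le\dots\le t_{L+1}$. Call $p\le L$ *fast* if $t_p<\infty$ and $t_{p+1}<t_p+R$.

Condition on the random choices of the method and on the programs $1,\dots,p-1$. These determine $t_p$ and all queries up to and including iteration $t_p$. If $t_p<\infty$, run the method for $R$ iterations starting with iteration $t_p$, omitting the terms after the $p$th from $\Psi$. This is a procedure for $\psi^p$ as in Lemma 4.4. Its queries agree with those of the actual run up to and including iteration $t_{p+1}$. By Lemma 4.4 and (4.4), $p$ is fast with probability at most $\frac18$.

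By Markov's inequality, fewer than $L/2$ indices are fast with probability at least $\frac34$. The method succeeds with probability at least $\frac12$, so both events occur for some outcome. For that outcome,

$$N+1\ge t_{L+1}\ge1+RL/2 .$$

Together with (4.4) and (4.6), this gives $N\ge n^{1-\eta}\log_2(1/\varepsilon)$ once $n$ exceeds a constant depending only on $\eta$ and $\nu$. □

**Corollary 4.1.** *There is an absolute constant $c_0>0$ with the following property. For every sufficiently large $K$ there are a vector $q$ and a P-matrix $A$ of order at most $K$, with $1+4\kappa(A)\le K$, such that for all sufficiently small $\varepsilon$, reaching residual $\varepsilon$ for every admissible $\Phi$ requires at least $K^{c_0}\log_2(1/\varepsilon)$ evaluations in the worst case. This holds also for randomized methods with success probability $\frac12$.*

**Proof.** Apply Theorem 4.2 with $\eta=\frac12$, $\nu=0$ and $n=\lfloor K^{1/(C+1)}\rfloor$, and use (1.2). □

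In particular, the factor $K^{1/3}$ in Theorem 3.2 cannot be replaced by a power of $\log K$, whatever method is used.

## 5. Conclusions

For a P-matrix and an admissible diagonal nonlinearity, exact inner solves reduce problem (1.1) to $O(n\log(1/\varepsilon))$ outer iterations, without any smallness condition relating $\Phi$ to $A$. This order is optimal for deterministic methods at high accuracy. For a fixed matrix, the asymptotic cost per digit is $O(\log2n)$ in the positive definite and $H_+$ cases, while its worst value over P-matrices is $n^{1-o(1)}$.

Two questions remain open here. The exponent of the handicap lies between a positive constant and $\frac13$, and we have not determined it. We also give no polynomial bound on the inner work for general P-matrices. Under the encoding assumptions of Corollary 3.1, a polynomial algorithm for the P-matrix LCP would supply one.
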